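\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hk}{\mathsf{H}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\begin{document}

\title{On the optimality of maximum-likelihood APA and least squares for arbitrary inputs on a tapped delay line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
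Maximum-likelihood APA (ML-APA) is an affine projection algorithm whose regularization follows the ratio of misalignment to noise. It is known to approach offline least squares when the regressors are independent and white and an oracle supplies this ratio. We study a filter of length $L$ on a true tapped delay line, driven by an arbitrary signal plus a white Gaussian floor. We first prove an inverse Wishart law for least squares. For $T\geq(1+\epsilon)L$ samples, the mean inverse of the Gram matrix equals the inverse of its mean up to a factor $1+O_\epsilon(L/T)$ in the semidefinite order, with no condition on the size or the stationarity of the signal. Earlier guarantees required order $L\log L$ samples even for white input. We then show that the projection order $P$ has a sharp threshold at $P=L$. For $P\geq(1+\epsilon)L$, ML-APA with no oracle has normalized misalignment $O_\epsilon(L/t)$ from its first update on, for every signal. For large $P/L$ it is minimax optimal up to a factor $1+O(L/P)$. For $P\leq(1-\epsilon)L$, a periodic signal no stronger than the floor stalls every stable filter of order $P$ for about $L^{3/2-\epsilon}$ samples, under any parameter control.
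\end{abstract}

\section{Introduction}

An adaptive filter learns the impulse response of a linear system from its input and its noisy output. The standard predictions of its speed and accuracy, from least mean squares (LMS) to recursive least squares (RLS), treat successive regressors as independent and identically distributed \cite{haykin}. In a transversal filter, however, two consecutive regressors share all but one of their samples. In echo cancellation these samples come from speech, which is neither white nor stationary.

The affine projection algorithm (APA) \cite{ozeki} was designed for such inputs. It corrects the filter along the $P$ most recent regressors. Jalali, Nuzman and Sun \cite{jns} derived its regularization from a likelihood argument. They proved that the resulting algorithm, ML-APA, asymptotically matches offline least squares up to a factor that tends to one with the filter length $L$. Their proof needs data matrices with i.i.d.\ Gaussian entries, independence between updates, and an oracle that reports the current misalignment. Their experiments with recorded speech show a gap to least squares, and they leave correlated and nonstationary sources open.

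In this paper we determine for which projection orders a guarantee of this kind survives when all three conditions are dropped. The input is any signal plus a white noise floor. The guarantee holds for every such input when $P/L$ stays above one, and no control rule can restore it when $P/L$ stays below one. Both halves rest on a new analysis of the benchmark itself, least squares on a delay line.

\subsection{Problem statement}

The output is
\[
y_t=\xv_t^\top\wv^*+z_t,\qquad \xv_t=[x_t,\ldots,x_{t-L+1}]^\top,
\]
where $\wv^*\in\R^L$ is fixed and the $z_t$ are i.i.d.\ $\mathcal N(0,\sigma_z^2)$. The input is
\begin{equation}\label{eq:model}
x_t=s_t+\sigma_xu_t,\qquad t\in\Z .
\end{equation}
The \emph{floor} $u$ is i.i.d.\ $\mathcal N(0,1)$ and independent of $z$. The \emph{signal} $s$ is an arbitrary real sequence. The filter sees $x$ and $y$, but not $s$ and $u$ separately.

By conditioning, our upper bounds on the misalignment also hold for any random $s$ independent of $(u,z)$. Thus \eqref{eq:model} covers recorded speech with background noise or dither. It also covers every stationary Gaussian input whose power spectrum is at least $\sigma_x^2$. Without some floor, $\wv^*$ need not be identifiable.

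Let $\wv_t$ be the estimate after sample $t$ and $\ev_t=\wv_t-\wv^*$. As in \cite{jns}, we use the normalized misalignment
\[
a_t=\|\ev_t\|^2\sigma_x^2/\sigma_z^2
\]
and write $X_t=[\xv_t,\ldots,\xv_{t-P+1}]$ and $\yv_t=[y_t,\ldots,y_{t-P+1}]^\top$. The target is $\E[a_t]\approx L/t$, the offline performance for white input.

\subsection{Related work and our contributions}

The textbook learning curve of RLS comes from the mean of an inverse Wishart matrix \cite{haykin}. Mourtada \cite{mourtada} extended this law to non-Gaussian regressors, still assumed independent. On a delay line, inverse moments of the Gram matrix are known when the order grows slowly with the sample size \cite{ingwei}. The closest finite-sample result is by Djehiche, Mazhar and Rojas \cite{dmr}. For independent sub-Gaussian input samples, they bound the least squares error by a constant times $L/T$ with high probability once $T\geq CL\log L$. Bounds for the estimation of Markov parameters have similar logarithmic factors \cite{oymak}.

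These analyses go through the smallest eigenvalue of the Gram matrix. Onatski and Kargin \cite{ok} showed that, even for white Gaussian input, this eigenvalue divided by $T$ tends to zero at every fixed ratio $T/L$. That route therefore cannot give a bounded error from $O(L)$ samples.

Our contributions are as follows.
\begin{itemize}
\item Theorems \ref{thm:wishart} and \ref{thm:explicit} establish the inverse Wishart law on a delay line, down to $(1+\epsilon)L$ samples and for every signal. Unlike \cite{dmr}, they require a Gaussian floor.
\item Theorem \ref{thm:apa} gives an oracle-free ML-APA that attains the target $L/t$ for every signal, up to a constant if $P\geq(1+\epsilon)L$, and up to $1+O(L/P)$ if $P/L$ is large.
\item Theorem \ref{thm:converse} shows that this is impossible for $P\leq(1-\epsilon)L$.
\end{itemize}

Several ideas in the proofs come from elsewhere. Averaging over single Fourier coefficients of a random Toeplitz matrix was used by Sen and Vir\'ag \cite{senvirag}, and fractional moments of resolvents by Aizenman and Molchanov \cite{am}. Invertibility bounds that do not depend on a deterministic shift go back to \cite{sst}, and to \cite{fv} for symmetric matrices. A second-order expansion of the inverse Gram matrix is used in \cite{mourtada}, and Gaussian integration by parts for Wishart moments in \cite{haff}. Theorem \ref{thm:converse} is related to the notch effect of sinusoidal inputs \cite{glover}, to slow band-edge modes of LMS \cite{morgan}, and to the gap between cyclic and randomized coordinate descent \cite{sunye}. Those works treat particular update rules.

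\subsection{Notation}

We write $\preceq$ for the semidefinite order, $\|\cdot\|_F$ for the Frobenius norm, $*$ for full convolution and $\im=\sqrt{-1}$. The letter $C$ denotes an absolute constant that may change from line to line, and $C_\epsilon$ may also depend on $\epsilon$. No constant depends on $s$, $\wv^*$, $\sigma_x$ or $\sigma_z$.

\subsection{Organization of this paper}

Section \ref{sec:ls} treats least squares. Section \ref{sec:apa} treats ML-APA above the threshold, and Section \ref{sec:low} gives the converse. The proofs are in Section \ref{sec:proof}, apart from one determinant estimate in the Appendix. Section \ref{sec:conc} lists what remains open.

\section{Statistical behavior of least squares}\label{sec:ls}

Let $G_T=\sum_{t=1}^T\xv_t\xv_t^\top$ and $\bar G_T=\E[G_T]$. Under \eqref{eq:model}, $\bar G_T$ is the Gram matrix of the signal plus $T\sigma_x^2I$. The least squares estimate from $T$ samples is unbiased with covariance $\sigma_z^2\E[G_T^{-1}]$. Its normalized misalignment $a_T^{\rm LS}$ has mean $\sigma_x^2\E[\tr G_T^{-1}]$.

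For i.i.d.\ centered Gaussian regressors with any nonsingular covariance, one has
\[
\E[G_T^{-1}]=\Big(1+\frac{L+1}{T-L-1}\Big)\bar G_T^{-1}.
\]
Our main technical result is the counterpart of this identity on a delay line.

\begin{theorem}\label{thm:wishart}
There is an absolute constant $C_0$ such that, for every signal $s$, every $L\geq1$ and every $T\geq L+40$,
\[
\bar G_T^{-1}\preceq\E[G_T^{-1}]\preceq\kappa_T\,\bar G_T^{-1},
\]
where
\[
\kappa_T=1+C_0\Big(\frac{T}{T-L}\Big)^{25}\frac LT .
\]
In particular, $\E[a_T^{\rm LS}]\leq\kappa_TL/T$.
\end{theorem}

The bound holds in every direction, so least squares gains from the signal wherever the signal has energy. No signal, however strong or ill-conditioned, can hurt it by more than the factor $\kappa_T$. Since $G_T$ is singular for $T<L$, the sample size $(1+\epsilon)L$ is optimal to first order. The theorem is consistent with \cite{ok}: small eigenvalues do occur, but they are rare and their eigenvectors are random.

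We have not optimized $C_0$ or the exponent. For the misalignment, a separate argument gives explicit constants.

\begin{theorem}\label{thm:explicit}
For every signal $s$ and every $T>4L-2$,
\[
\E[a_T^{\rm LS}]\leq\frac{LT}{(T-4L+2)^2}.
\]
If $s=0$, then $L/T\leq\E[a_T^{\rm LS}]\leq L/(T-4L+2)$.
\end{theorem}

Both theorems use the fact that filters commute. If a filter nearly annihilates the input, then so do its convolutions with short filters. One small singular value of the rectangular data matrix therefore forces many small singular values of a square matrix built from the same samples, which is unlikely. Commutativity also shows that the signal can mask only about an $L/T$ share of the floor.

\section{ML-APA without an oracle}\label{sec:apa}

At times $t=P,2P,\ldots$, ML-APA performs the update
\begin{equation}\label{eq:mlapa}
\wv_t=\wv_{t-P}+(c_t^{-1}I_L+X_tX_t^\top)^{-1}X_t(\yv_t-X_t^\top\wv_{t-P}).
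\end{equation}
In \cite{jns}, an oracle sets $c_t=\|\ev_{t-P}\|^2/(L\sigma_z^2)$. We replace the misalignment in this formula by $\gamma$ times its target value:
\begin{equation}\label{eq:schedule}
c_t^{-1}=(t-P)\,\sigma_x^2/\gamma .
\end{equation}
The first update is thus unregularized. The rule needs neither $\sigma_z$ nor the initial error. A lower bound on the floor can be used as $\sigma_x^2$, because the rest of the floor can be counted as signal.

\begin{theorem}\label{thm:apa}
There is an absolute constant $C_1$ such that the following statements hold for \eqref{eq:mlapa}--\eqref{eq:schedule}, for every signal $s$, every $\wv^*$ and all $t=P,2P,\ldots$.
\begin{enumerate}
\item[(a)] If $P\geq C_1L$ and $\gamma=1$, then
\[
\E[\ev_t\ev_t^\top]\preceq\Big(1+C_1\frac LP\Big)\frac{\sigma_z^2}{t\sigma_x^2}\,I,
\]
and hence $\E[a_t]\leq(1+C_1L/P)L/t$.
\item[(b)] If $0<\epsilon\leq1$, $P\geq\max\{(1+\epsilon)L,\,L+40\}$ and $\gamma\geq C_1\epsilon^{-25}$, then $\E[a_t]\leq C_1\gamma L/t$.
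\end{enumerate}
\end{theorem}

ML-APA is derived in \cite{jns} from the working assumption that the error is isotropic. Part (a) shows that this assumption is valid as an upper bound for every input of the form \eqref{eq:model}.

\subsection{Initial steps}

The bounds do not involve $a_0$. In the analysis of \cite{jns}, about $L\log a_0$ samples pass before $a_t$ is of order one. Here $(1+\epsilon)L$ samples suffice.

This is possible with small memory because of the delay line. With independent regressors and no noise, a factor logarithmic in the accuracy is unavoidable with $o(L^2)$ bits \cite{ssv,openai}. On a delay line, $X_t$ is described by $P+L-1$ numbers. Moreover, the matrix inverted in \eqref{eq:mlapa} has displacement rank at most four, so an update takes $O(PL+L^2)$ arithmetic operations \cite{ks}. For $P\geq L$ this is $O(L)$ per sample, the same order as LMS.

\subsection{Minimax optimality of ML-APA}

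Under the prior $\wv^*\sim\mathcal N(0,\tau^2I)$, the Bayes risk at time $t$ is $\sigma_z^2\E[\tr(G_t+\sigma_z^2\tau^{-2}I)^{-1}]$. Take $s=0$, apply Jensen's inequality and let $\tau\to\infty$. Then every estimator, online or offline, has $\sup_{\wv^*}\E[a_t]\geq L/t$. Part (a) is therefore minimax optimal over all signals and responses, at every update, up to the factor $1+C_1L/P$. This is a worst-case statement. For a particular strong signal, least squares may do better than ML-APA.

\section{Lower projection orders}\label{sec:low}

Call a random sequence $(\wv_t)$ a \emph{filter of order $P$} if $\wv_0=\mathbf 0$ and $\wv_t-\wv_{t-1}$ lies in the column span of $X_t$ for all $t\geq1$. The coefficients may depend on anything, including $\wv^*$ and future data. This class contains normalized LMS, APA with any step sizes and regularizations, and both ML-APA and its incremental version in \cite{jns}, with or without an oracle.

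\begin{theorem}\label{thm:converse}
Let $0<\epsilon\leq1/4$ and $L\geq C_\epsilon$. There are a periodic signal $s$ with mean power $\sigma_x^2$ and a unit vector $\vv$ with the following property. If $\wv^*$ is a multiple of $\vv$ and $P\leq(1-\epsilon)L$, then every filter of order $P$ satisfies, for all $t$,
\[
\sqrt{\E[a_t]}\geq\sqrt{a_0}-C_\epsilon\frac{t+L}{L^{3/2-\epsilon}}\,\max_{t'\leq t}\sqrt{\E[a_{t'}]}.
\]
\end{theorem}

Call a filter stable if its expected misalignment stays below a fixed multiple of $a_0$. A stable filter then has $\E[a_t]\geq(1-o(1))a_0$ for all $t=o(L^{3/2-\epsilon})$, however large $a_0$ is. Together with Theorem \ref{thm:apa}(b), this places the threshold at $P=L$.

The obstruction is invisible under the independence assumption. The time-averaged covariance $R$ of this input satisfies $R\succeq\sigma_x^2I$ and $\tr R=2L\sigma_x^2$. With independent $\mathcal N(0,R)$ regressors and no noise, LMS with step $1/(3\tr R)$ would reduce the mean-square error by a factor of at most $1-1/(6L)$ at every sample. On the delay line, the unknown direction lies between the harmonics of the signal, and fewer than $L$ consecutive regressors cannot separate it from them.

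\section{Proof of the main results}\label{sec:proof}

We use two standard facts about Gaussian polynomials: hypercontractivity \cite[Ch.~5]{janson} and the Carbery--Wright inequality \cite[Thm.~8]{cw}.

\begin{lemma}\label{lem:poly}
Let $p$ be a nonzero real polynomial of degree at most two in independent standard Gaussian variables. Then $\E[p^4]\leq81\E[p^2]^2$, and $\Pr(|p|\leq\eta\E[p^2]^{1/2})\leq C\sqrt\eta$ for all $\eta>0$. In particular, $\E[|p|^{-1/4}]\leq C\E[p^2]^{-1/8}$.
\end{lemma}

By scaling we take $\sigma_x=1$. Let $\Hk_{T,L}(x)$ be the Hankel matrix with entries $x_{t+i}$, $0\leq t<T$, $0\leq i<L$. After reversing and shifting time, any $T$ consecutive regressors are the rows of such a matrix. This only replaces $s$ by another signal. We write
\[
X=\Hk_{T,L}(x)=S+U,\qquad G=X^\top X,
\]
with $S=\Hk_{T,L}(s)$ and $U=\Hk_{T,L}(u)$. Thus $\bar G=\E[G]=S^\top S+TI$. Also $U=\sum_mu_m\Delta_m$, where $\Delta_m$ has ones at the positions $t+i=m$ and zeros elsewhere. Note that
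\[
\sum_m\Delta_m^\top\Delta_m=TI,\qquad \rv^\top\Delta_m\hv=(\hv*\rv)_m .
\]

The first lemma allows the test vector to depend on the data.

\begin{lemma}\label{lem:inv}
Let $T\geq L+40$. Then $G$ is almost surely invertible. If the entries of $\dv\in\R^L$ are polynomials of degree at most two in finitely many of the $u_m$, then
\[
\E[\dv^\top G^{-1}\dv]\leq\frac CT\Big(\frac T{T-L}\Big)^{25}\E[\|\dv\|^2].
\]
\end{lemma}

\begin{proof}
Deleting a row of $X$ can only decrease $G$, so we may assume $T-L=2(k-1)$ with an integer $k\geq21$. Put
\[
n=L+k-1,\quad N=2n-1,\quad \ell=\Big\lfloor\frac{k-1}{20}\Big\rfloor,\quad \xi=\frac N\ell .
\]
Then $N=T+L-1$ and $1\leq\xi\leq CT/(T-L)$.

Let $\zeta=e^{2\pi\im/N}$. We identify a vector $\hv$ with the polynomial $h(z)=\sum_bh_bz^b$ and write $\hat h(j)=h(\zeta^j)$ for $j\in\Z_N$. On $\Z_N$, $|j|$ denotes the cyclic distance to zero. The square matrix $H=\Hk_{n,n}(x)$ is real symmetric. It is almost surely invertible, since $\det H$ is a nonzero polynomial in $x$. Let $V$ be the $N\times n$ matrix with entries $N^{-1/2}\zeta^{jb}$, and define the Hermitian matrix
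\begin{equation}\label{eq:Gamma}
\Gamma=\sqrt N\,VH^{-1}V^* .
\end{equation}

\emph{Step 1: passing to the square matrix.} Let $\fv\in\R^L$ and $\rv=X\fv$. For a complex polynomial $\phi$ of degree less than $k$, the product $h=\phi f$ has degree less than $n$. For $0\leq a<n$,
\[
(H\hv)_a=\sum_{b,i}\phi_bf_ix_{a+b+i}=\sum_b\phi_br_{a+b},
\]
because $a+b\leq n+k-2=T-1$. Substituting $r_t=N^{-1}\sum_j\hat r(j)\zeta^{-jt}$ gives $H\hv=N^{-1/2}V^*g$, where $g(j)=\hat r(j)\hat\phi(-j)$. Since $\hat h=\sqrt NV\hv$,
\begin{equation}\label{eq:transfer}
\hat h=N^{-1/2}\,\Gamma g .
\end{equation}

\emph{Step 2: an upper bound on a volume.} Fix $j_0\in\Z_N$, and let $\Omega$ be the diagonal matrix with entries
\[
\omega_j=\big(1+\min\{|j-j_0|,|j+j_0|\}\big)^{-4}.
\]
Put $\Sigma_{j_0}=|\det(I+\im\Omega\Gamma\Omega)|$. Since $\Omega\Gamma\Omega$ is Hermitian, $\Sigma_{j_0}$ is at least one, and it bounds the product of any set of singular values of this matrix. Lemma \ref{lem:det} in the Appendix gives
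\begin{equation}\label{eq:Sigma}
\E[\Sigma_{j_0}^{1/4}]\leq C .
\end{equation}

For $a=0,\ldots,15$, let $\phi_a(z)=\psi_a(\zeta^{-j_0}z)$, where
\[
\psi_a(z)=\Big(\frac{1+z+\cdots+z^{\ell-1}}{\ell}\Big)^5(z^\ell-1)^a .
\]
These polynomials have degree at most $20\ell\leq k-1$. Let $h_a$ and $g_a$ be the corresponding objects of Step 1. From $|1-\zeta^j|\geq4|j|/N$ we get $|\psi_a(\zeta^j)|\leq C\xi^5(1+|j|)^{-5}$. Hence
\[
\|\Omega^{-1}g_a\|^2\leq C\xi^{10}\rho_{j_0},\qquad
\rho_{j_0}=\sum_j\frac{|\hat r(j)|^2}{(1+|j+j_0|)^2}.
\]
By \eqref{eq:transfer}, $\Omega\hat h_a=N^{-1/2}(\Omega\Gamma\Omega)\Omega^{-1}g_a$. Let $\mathcal V$ be the square root of the Gram determinant of the sixteen vectors $\Omega\hat h_a$. Hadamard's inequality gives
\begin{equation}\label{eq:volup}
\mathcal V\leq C\,\Sigma_{j_0}\big(\xi^{10}\rho_{j_0}/N\big)^8 .
\end{equation}

\emph{Step 3: a lower bound on the same volume.} For $c=0,\ldots,15$ and $h$ of degree less than $n$, define
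\[
\Lambda_c(h)=\sum_b\Big(\frac bN\Big)^ch_b\zeta^{j_0b}
=(\im N)^{-c}\frac{d^c}{d\theta^c}h(\zeta^{j_0}e^{\im\theta})\Big|_{\theta=0}.
\]
Choose a smooth $1$-periodic function that equals $t^c$ on $[0,1/2]$. Its Fourier coefficients satisfy $|\eta_\nu|\leq C(1+|\nu|)^{-6}$. As $b/N<1/2$, we have
\[
\Lambda_c(h)=\sum_{\nu\in\Z}\eta_\nu\,\hat h(j_0+\nu).
\]
Since $\omega_{j_0+\nu}^{-1}\leq(1+|\nu|)^4$, it follows that $\Lambda_c(h)$ is the inner product of $\Omega\hat h$ with a fixed vector of norm at most $C$. Therefore $|\det(\Lambda_c(h_a))_{c,a}|\leq C\mathcal V$.

The function $h_a(\zeta^{j_0}e^{\im\theta})=\psi_a(e^{\im\theta})f(\zeta^{j_0}e^{\im\theta})$ vanishes to order at least $a$ at $\theta=0$. So the matrix $(\Lambda_c(h_a))$ is triangular, with diagonal entries $a!\,\xi^{-a}\hat f(j_0)$. Thus
\begin{equation}\label{eq:vollow}
\xi^{-120}|\hat f(j_0)|^{16}\leq C\mathcal V .
\end{equation}

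\emph{Step 4: summing over frequencies.} Let $Z_j=\Sigma_j^{1/8}$, which does not depend on $\fv$. Inequalities \eqref{eq:volup} and \eqref{eq:vollow} give $|\hat f(j)|^2\leq C\xi^{25}Z_j\rho_j/N$ for every $j$. By Parseval's identity, $\sum_j\rho_j\leq CN\|\rv\|^2$. Hence, for all $\fv$,
\[
\sum_j|\hat f(j)|^2/Z_j\leq C\xi^{25}\|X\fv\|^2 .
\]
In particular $G$ is invertible. Using $\dv^\top G^{-1}\dv=\sup_{\fv}(\dv^\top\fv)^2/\|X\fv\|^2$, Parseval's identity and the Cauchy--Schwarz inequality, we obtain
\[
\dv^\top G^{-1}\dv\leq\frac{C\xi^{25}}{N^2}\sum_jZ_j|\hat d(j)|^2 .
\]
By \eqref{eq:Sigma} and Lemma \ref{lem:poly},
\[
\E[Z_j|\hat d(j)|^2]\leq\E[Z_j^2]^{1/2}\E[|\hat d(j)|^4]^{1/2}\leq C\E[|\hat d(j)|^2].
\]
Finally, $\sum_j|\hat d(j)|^2=N\|\dv\|^2$ and $N\geq T$.
\end{proof}

The second lemma is deterministic. It limits how much of the floor can lie in the column space of a Hankel matrix.

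\begin{lemma}\label{lem:exchange}
Let $Y=\Hk_{T,L}(y)$ for a real sequence $y$, with $T\geq L$, and let $\delta>0$. Put $R=(Y^\top Y+\delta I)^{-1}$, $\Pi=YRY^\top$ and $Q=\sum_m\Delta_m^\top\Pi\Delta_m$. Then
\[
Q\preceq\frac L\delta\,(Y^\top Y+\delta I),\qquad \tr(QR)\leq(2L-1)\tr R .
\]
\end{lemma}

\begin{proof}
Let $\fv_j$ be orthonormal eigenvectors of $R$ with eigenvalues $\varrho_j$. Then
\begin{equation}\label{eq:Qform}
\hv^\top Q\hv=\sum_j\varrho_j\|\hv*Y\fv_j\|^2 .
\end{equation}
Reversing a real filter does not change its magnitude response. So, for $\rv\in\R^T$ extended by zero,
\[
\|\hv*\rv\|^2=\sum_{t=1-L}^{T-1}\Big(\sum_ih_ir_{t+i}\Big)^2 .
\]
The terms with $t\notin[0,T-L]$ add up to $\|K\rv\|^2$ for a matrix $K$ with $\|K\|_F^2=(L-1)\|\hv\|^2$. Their contribution to \eqref{eq:Qform} is $\tr(K\Pi K^\top)\leq(L-1)\|\hv\|^2$. For $\rv=Y\fv$, the other terms add up to
\[
\beta(\hv,\fv)=\sum_{t=0}^{T-L}\Big(\sum_{i,i'}h_if_{i'}\,y_{t+i+i'}\Big)^2,
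\]
which is symmetric in $\hv$ and $\fv$. By this symmetry and orthonormality,
\[
\sum_j\beta(\hv,\fv_j)=\sum_{t=0}^{T-L}\sum_i(Y\hv)_{t+i}^2\leq L\|Y\hv\|^2 .
\]
Since $\varrho_j\leq1/\delta$, the first claim follows. For the second, use $2\varrho_i\varrho_j\leq\varrho_i^2+\varrho_j^2$ and symmetry again:
\[
\sum_{i,j}\varrho_i\varrho_j\beta(\fv_i,\fv_j)\leq L\sum_i\varrho_i^2\|Y\fv_i\|^2\leq L\tr R .
\]
The remaining terms contribute at most $(L-1)\tr R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wishart}]
Fix $\bv\in\R^L$, and let
\[
\hv=\bar G^{-1}\bv,\qquad \dv=(G-\bar G)\hv,\qquad q=\bv^\top\bar G^{-1}\bv .
\]
Note that $q=\|S\hv\|^2+T\|\hv\|^2$. Since $\bv=G\hv-\dv$ and $\E[\dv]=\mathbf 0$,
\begin{equation}\label{eq:second}
\E[\bv^\top G^{-1}\bv]=q+\E[\dv^\top G^{-1}\dv].
\end{equation}
This proves the lower bound.

For the upper bound, apply Lemma \ref{lem:exchange} with $Y=S$ and $\delta=T$. The matrices $\Pi$ and $Q$ are then deterministic, $0\preceq\Pi\preceq I$, $0\preceq Q\preceq TI$, and
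\[
\E[(U\hv)^\top\Pi U\hv]=\hv^\top Q\hv\leq Lq/T .
\]
Split $\dv=\dv_0+\dv_1+\dv_2+\dv_3$, where
\begin{align*}
\dv_0&=X^\top\Pi U\hv, & \dv_1&=S^\top(I-\Pi)U\hv,\\
\dv_2&=U^\top S\hv, & \dv_3&=U^\top(I-\Pi)U\hv-T\hv .
\end{align*}
As $XG^{-1}X^\top$ is a projection,
\[
\E[\dv_0^\top G^{-1}\dv_0]\leq\E[\|\Pi U\hv\|^2]\leq Lq/T .
\]
Next, $(I-\Pi)SS^\top(I-\Pi)=T^2S\bar G^{-2}S^\top\preceq T\Pi$, so $\E[\|\dv_1\|^2]\leq Lq$. Also $\E[\|\dv_2\|^2]=L\|S\hv\|^2\leq Lq$.

The mean of $\dv_3$ is $-Q\hv$, and $\|Q\hv\|^2\leq T\hv^\top Q\hv\leq Lq$. Let $\uv$ be the vector of floor samples. Then $U\hv=\mathcal T\uv$ with $\|\mathcal T\|_F^2=T\|\hv\|^2$, and each column of $U$ is a subvector of $\uv$. Each entry of $\dv_3$ is therefore a constant plus a form $\uv^\top M\uv$ with $\|M\|_F^2\leq T\|\hv\|^2$. Its variance is at most $2T\|\hv\|^2\leq2q$. Hence $\E[\|\dv_3\|^2]\leq3Lq$.

Altogether $\E[\|\dv_1+\dv_2+\dv_3\|^2]\leq15Lq$. Applying Lemma \ref{lem:inv} to this sum gives
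\[
\E[\dv^\top G^{-1}\dv]\leq C\Big(\frac T{T-L}\Big)^{25}\frac LT\,q .
\]
With \eqref{eq:second}, this is the upper bound. The last claim follows from $\bar G\succeq TI$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Use the notation of Lemma \ref{lem:exchange} with $Y=X$, and let $W=XR$. For $\delta>0$, $W$ is a smooth bounded function of $u$, with bounded derivatives
\[
\partial W/\partial u_m=(I-\Pi)\Delta_mR-W\Delta_m^\top W .
\]
Gaussian integration by parts gives
\[
\E[\tr U^\top W]=\E\Big[T\tr R-\tr(QR)-\sum_m\tr(\Delta_m^\top W)^2\Big].
\]
In the basis $(\fv_j)$, the last sum equals
\[
\sum_{i,j}\varrho_i\varrho_j\langle\fv_i*X\fv_j,\ \fv_j*X\fv_i\rangle .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:Qform}, it is at most $\tr(QR)$. Lemma \ref{lem:exchange} now gives
\[
(T-4L+2)\E[\tr R]\leq\E[\tr U^\top W].
\]
Since $\E[\|U\|_F^2]=LT$ and $\|W\|_F^2\leq\tr R$, the right side is at most $(LT\E[\tr R])^{1/2}$. If $s=0$, it equals $\E[\tr GR]\leq L$. Solve for $\E[\tr R]$ and let $\delta\to0$. The lower bound for $s=0$ is Jensen's inequality.
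\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:apa}]
Take $\sigma_z=1$. Index the blocks by $k=t/P$, and write $\ev_k$ and $c_k=\gamma/((k-1)P)$ for the quantities at time $kP$. Let $F_k=X_{kP}X_{kP}^\top$ and, for $k\geq2$, $A_k=(I+c_kF_k)^{-1}$. Then
\[
\ev_1=\nv_1,\qquad \ev_k=A_k\ev_{k-1}+\nv_k .
\]
Here $\nv_k=(c_k^{-1}I+F_k)^{-1}X_{kP}\zv_k$, and $\zv_k$ is the noise of block $k$. Given the input, the $\nv_k$ are independent and centered. Their covariances are $F_1^{-1}$ for $k=1$ and $c_kA_k(I-A_k)$ for $k\geq2$.

Fix a final block $K$ and a unit vector $\bv$. Define $\bv_K=\bv$ and $\bv_{k-1}=A_k\bv_k$. Then $\bv_k$ depends only on the regressors of the blocks after $k$, and $\bv^\top\ev_K=\sum_k\bv_k^\top\nv_k$.

We use the following implication for a random positive definite $F$ and $c,m>0$:
\begin{equation}\label{eq:jensen}
\E[F^{-1}]\preceq\frac Im\ \Longrightarrow\ \E[(I+cF)^{-1}]\preceq\frac I{1+cm}.
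\end{equation}
It follows by applying Jensen's inequality, for the concave increasing function $y/(y+c)$, to the mean spectral measure of $F^{-1}$ at a unit vector.

\emph{Part (a).} Let $F_k'\preceq F_k$ be the Gram matrix of the first $P'=P-L+1$ regressors of block $k$. These share no input sample with later blocks, so $F_k'$ is independent of $\bv_k$. Theorem \ref{thm:wishart} gives $\E[(F_k')^{-1}]\preceq I/(\theta P)$, where $\theta=P'/(\kappa_{P'}P)$. If $C_1$ is large enough, then $1-\theta\leq CL/P\leq1/4$.

Let $\lambda=1+4(1-\theta)$ and $v_k=\sum_{i\leq k}\E[(\bv_i^\top\nv_i)^2]$. We claim that
\[
v_k\leq\frac{\lambda}{kP}\E[\|\bv_k\|^2],\qquad 1\leq k\leq K .
\]
For $k=1$ this holds because $F_1^{-1}\preceq(F_1')^{-1}$ and $1/\theta\leq\lambda$. Assume it for $j=k-1$. Since $c_k=1/(jP)$,
\[
v_k\leq\frac1{jP}\E\big[\bv_k^\top\big((\lambda-1)A_k^2+A_k\big)\bv_k\big].
\]
Now $A_k\preceq(I+c_kF_k')^{-1}$ and $A_k^2\preceq(I+2c_kF_k)^{-1}\preceq(I+2c_kF_k')^{-1}$. By independence and \eqref{eq:jensen},
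\[
v_k\leq\frac1P\Big(\frac{\lambda-1}{j+2\theta}+\frac1{j+\theta}\Big)\E[\|\bv_k\|^2].
\]
The bracket is at most $\lambda/(j+1)$ exactly when
\[
(\lambda-1)\frac{2\theta-1}{j+2\theta}\geq\frac{1-\theta}{j+\theta}.
\]
This holds because $2\theta-1\geq1/2$ and $j+2\theta\leq2(j+\theta)$. The claim for $k=K$ is part (a).

\emph{Part (b).} Since $P\geq L$, blocks whose indices differ by at least two share no input sample. If $C_1$ is large enough, then $\gamma\geq8\kappa_P$. Theorem \ref{thm:wishart} and \eqref{eq:jensen} give $\E[\|\nv_1\|^2]\leq\gamma L/P$, which settles $K=1$, and
\begin{equation}\label{eq:gain}
\E[I-A_k]\succeq\frac8{k+7}\,I,\qquad k\geq2 .
\end{equation}

For symmetric matrices $0\preceq A,A'\preceq I$ and any $\fv$,
\begin{equation}\label{eq:two}
\|AA'\fv\|^2\leq\|\fv\|^2-\tfrac12\fv^\top(I-A)\fv .
\end{equation}
To see this, let $\dv=\fv-A'\fv$. Applying $A'$ lowers the squared norm by at least $\|\dv\|^2$. Applying $A$ then lowers it by at least $(\fv-\dv)^\top(I-A)(\fv-\dv)$, which is at least $\frac12\fv^\top(I-A)\fv-\|\dv\|^2$.

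Let $\beta_k=\E[\|\bv_k\|^2]$ and $p_k=(k+4)(k+6)$. We have $\bv_{k-1}=A_kA_{k+1}\bv_{k+1}$, and $\bv_{k+1}$ is independent of $A_k$. By \eqref{eq:gain} and \eqref{eq:two}, for $2\leq k<K$,
\[
\beta_{k-1}\leq\frac{k+3}{k+7}\,\beta_{k+1}=\frac{p_{k-1}}{p_{k+1}}\,\beta_{k+1}.
\]
As $\beta_{K-1},\beta_K\leq1$, this gives $\beta_k\leq C(k/K)^2$. Using $A_k(I-A_k)\preceq I-A_k^2$ and summation by parts,
\begin{align*}
\sum_{k=2}^K\E[(\bv_k^\top\nv_k)^2]&\leq\sum_{k=2}^Kc_k(\beta_k-\beta_{k-1})\\
&\leq c_K+\sum_{k=2}^{K-1}(c_k-c_{k+1})\beta_k\leq\frac{C\gamma}{KP}.
\end{align*}
Summing over an orthonormal basis of vectors $\bv$, the blocks $k\geq2$ contribute at most $C\gamma L/(KP)$ to $\E[\|\ev_K\|^2]$.

The first block contributes $\E[\|\fv_K\|^2]$, where $\fv_1=\nv_1$ and $\fv_k=A_k\fv_{k-1}$. For $k\geq3$, $\fv_{k-2}$ is independent of $A_k$. So \eqref{eq:gain} and \eqref{eq:two} give $p_{k+1}\E[\|\fv_k\|^2]\leq p_{k-1}\E[\|\fv_{k-2}\|^2]$. Hence $\E[\|\fv_K\|^2]\leq CK^{-2}\gamma L/P$, and part (b) follows.
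\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Let
\[
D=\lfloor\epsilon L/4\rfloor,\quad M=L-D,\quad B=L-3D,\quad J=\lceil L^\epsilon\rceil .
\]
For large $L$ we have $P+D\leq B\leq L-40$ and $2J+1<M$. The signal is
\[
s_t=(2J+1)^{-1/2}\sum_{|j|\leq J}e^{2\pi\im jt/M}.
\]
It is real and even, with period $M$ and mean power one. Fix a smooth nonzero function $\chi$ supported in $(0,1)$. Let $\vv\in\R^L$ be the unit vector with entries proportional to $\chi(i/D)-\chi((i-M)/D)$. This filter annihilates every sequence of period $M$. If $\vv$ is extended by zero and $\nabla$ is the first difference, then $\|\nabla^p\vv\|\leq C_pD^{-p}$ for every $p$.

\emph{Step 1: $\vv$ is nearly orthogonal to any $B$ consecutive regressors.} Write these regressors as the rows of $X=S+U=\Hk_{B,L}(x)$, where $S$ is built from a shift of $s$. Let $\Pi$ be the projection onto their span. We show that
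\begin{equation}\label{eq:mask}
\E[\|\Pi\vv\|^2]\leq C_\epsilon L^{2\epsilon-1}.
\end{equation}

Let $g_t=\sum_iv_iu_{t+i}$ for $t\in\Z$. Since $S\vv=\mathbf 0$, the vector $X\vv$ is the restriction of $g$ to $[0,B)$. Also $\E[(\nabla^pg_t)^2]=\|\nabla^p\vv\|^2$. Choose a cutoff $0\leq\eta_t\leq1$ that equals one on $[0,B)$, vanishes outside $[-D,B+D)$, and satisfies $|\nabla^p\eta_t|\leq C_pD^{-p}$. As $B+2D=M$, the sequence $\eta g$ extends to a sequence $\tilde g$ of period $M$.

Norms of periodic sequences are taken over one period. We have $\E[\|\tilde g\|^2]\leq M$. For $p=\lceil1/(2\epsilon)\rceil$, the product rule for differences gives $\E[\|\nabla^p\tilde g\|^2]\leq C_\epsilon L^{1-2p}$. Split $\tilde g=g^{\rm lo}+g^{\rm hi}$, where $g^{\rm lo}$ contains the harmonics $|j|\leq J$. On the other harmonics, $\nabla$ has gain at least $4J/M$. Therefore
\[
\E[\|g^{\rm hi}\|^2]\leq C_\epsilon LJ^{-2p}\leq C_\epsilon .
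\]

Let $\mathcal L\subset\R^L$ consist of the vectors supported on $[0,M)$ that equal there a trigonometric polynomial with period $M$ and harmonics $|j|\leq J$. Its dimension is $2J+1$. Filtering the signal by a vector of $\mathcal L$ maps $\mathcal L$ onto the real periodic sequences with these harmonics, and multiplies norms by $M/\sqrt{2J+1}$. So there is $\hv\in\mathcal L$, linear in $u$, such that $S\hv$ is the restriction of $g^{\rm lo}$ to $[0,B)$ and
\[
\E[\|\hv\|^2]\leq(2J+1)/M .
\]
Each entry of $U\hv$ is the inner product of $\hv$ with the projection onto $\mathcal L$ of a standard Gaussian vector. By the Cauchy--Schwarz inequality and Lemma \ref{lem:poly}, its second moment is at most $CJ^2/M$. Consequently the vector
\[
\dv=X(\vv-\hv)=g^{\rm hi}|_{[0,B)}-U\hv
\]
satisfies $\E[\|\dv\|^2]\leq C_\epsilon J^2$, and its entries have degree at most two in $u$. Now
\[
\|\Pi\vv\|^2\leq2\|\hv\|^2+2\,\dv^\top(XX^\top)^{-1}\dv .
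\]
Lemma \ref{lem:inv}, applied to $X^\top=\Hk_{L,B}(x)$, gives \eqref{eq:mask}.

\emph{Step 2: the filter moves slowly along $\vv$.} Cut $[0,t]$ into $\lceil t/D\rceil$ intervals $[t_1,t_2]$ of length at most $D$. For a filter of order $P$, the increment $\wv_{t_2}-\wv_{t_1}$ lies in the span of the $B$ regressors ending at $t_2$. Let $m=\max_{t'\leq t}\E[\|\ev_{t'}\|^2]^{1/2}$. By \eqref{eq:mask} and the Cauchy--Schwarz inequality,
\[
\E[|\vv^\top(\wv_{t_2}-\wv_{t_1})|]\leq C_\epsilon L^{\epsilon-1/2}m .
\]
Since $|\vv^\top\ev_0|=\|\ev_0\|$, summing over the intervals gives
\[
\E[\|\ev_t\|^2]^{1/2}\geq\E[|\vv^\top\ev_t|]\geq\|\ev_0\|-C_\epsilon\lceil t/D\rceil L^{\epsilon-1/2}m .
\]
Dividing by $\sigma_z$ completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

For any signal with a white Gaussian floor, least squares on a delay line behaves in mean square as the independence assumption predicts, up to a constant that tends to one with $T/L$. ML-APA attains the offline rate for all such inputs, with no oracle, when its projection order exceeds the filter length by a fixed fraction. When the order falls short by a fixed fraction, no control of the step size or the regularization achieves this.

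Several questions remain. We do not know whether the Wishart value $L/(T-L-1)$ itself bounds $\E[a_T^{\rm LS}]$, or whether the exponent $3/2$ in Theorem \ref{thm:converse} is the best possible. Theorem \ref{thm:converse} gives a mechanism for the gap on speech reported in \cite{jns}, but does not prove that it is the cause. Non-Gaussian floors, several loudspeakers and time-varying responses are not covered.

\appendices
\section{Fractional moments of a Hankel determinant}

\begin{lemma}\label{lem:det}
Let $N=2n-1$, $H=\Hk_{n,n}(s+u)$, and let $\Gamma$ be as in \eqref{eq:Gamma}. Let $\Omega$ be diagonal with entries $\omega_j=\omega_{-j}>0$, $j\in\Z_N$. Then, for every signal $s$,
\[
\E\big[|\det(I+\im\Omega\Gamma\Omega)|^{1/4}\big]\leq\exp\Big(C\sum_j\sqrt{\omega_j}\Big).
\]
\end{lemma}

\begin{proof}
Let $B_0\in\R^n$ have all entries equal to $N^{-1/4}$. For $1\leq j<n$, let $B_j$ be the $n\times2$ matrix with rows
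\[
\sqrt2\,N^{-1/4}\big(\cos(2\pi ja/N),\ \sin(2\pi ja/N)\big),\quad 0\leq a<n .
\]
Expand $(u_0,\ldots,u_{N-1})$ in the real orthonormal Fourier basis. The coefficients $\alpha_0,\alpha_j,\beta_j$ are i.i.d.\ standard Gaussian. Put
\[
D_0=\alpha_0,\qquad D_j=\frac1{\sqrt2}\begin{pmatrix}\alpha_j&\beta_j\\ \beta_j&-\alpha_j\end{pmatrix}.
\]
The addition formulas for sine and cosine give
\begin{align*}
H&=\Hk_{n,n}(s)+\sum_{j=0}^{n-1}B_jD_jB_j^\top,\\
\sqrt N\,V^*\Omega^2V&=\sum_{j=0}^{n-1}\omega_j^2B_jB_j^\top .
\end{align*}
Regard $\det H$ as a polynomial $p$ in arbitrary symmetric blocks $D_j$. By Sylvester's determinant identity,
\begin{equation}\label{eq:ratio}
\det(I+\im\Omega\Gamma\Omega)=\frac{p\big((D_j+\im\omega_j^2I)_j\big)}{p\big((D_j)_j\big)}.
\end{equation}

\emph{One block.} Let $A$ be real symmetric, and let $B$ be real with two columns. For symmetric $D$,
\begin{equation}\label{eq:block}
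q(D):=\det(A+BDB^\top)=c_0+\tr(KD)+c_2\det D,
\end{equation}
where $K$ is symmetric and $\det K=c_0c_2$. For invertible $A$ this holds with $c_0=\det A$, $K=c_0B^\top A^{-1}B$ and $c_2=c_0\det(B^\top A^{-1}B)$. The general case follows by continuity. The derivatives of $q$ at zero in the first, the second and both diagonal entries of $D$ are $K_{11}$, $K_{22}$ and $c_2$.

At a random block $D_j$, $j\geq1$, the value of $q$ is
\[
c_0+\frac{(K_{11}-K_{22})\alpha_j+2K_{12}\beta_j}{\sqrt2}-\frac{c_2}2(\alpha_j^2+\beta_j^2).
\]
Let $\mu=\max\{|c_0|,|K_{11}-K_{22}|,|K_{12}|,|c_2|\}$, so that $\E[q(D_j)^2]\geq\mu^2/C$. The relation $\det K=c_0c_2$ gives
\[
(K_{11}+K_{22})^2=(K_{11}-K_{22})^2+4K_{12}^2+4c_0c_2\leq9\mu^2 .
\]
Hence $|K_{11}|,|K_{22}|,|c_2|\leq2\mu$. By Lemma \ref{lem:poly},
\begin{equation}\label{eq:oneblock}
\E[|q(D_j)|^{-1/4}]\leq C|c|^{-1/4}\quad\text{for }c\in\{K_{11},K_{22},c_2\},
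\end{equation}
where $0^{-1/4}=\infty$. For the scalar block $D_0$, the function $q$ is affine, and the same bound holds with $c$ equal to its slope.

\emph{Expansion.} For $j\geq1$ the block $D_j$ has trace zero. So any function of the form on the right of \eqref{eq:block} satisfies
\begin{equation}\label{eq:shift}
q(D_j+\tau I)=q(D_j)+\tau K_{11}+\tau K_{22}+\tau^2c_2 .
\end{equation}
For the scalar block, $q(D_0+\tau)=q(D_0)+\tau q'(0)$.

Label the $N$ diagonal entries of the blocks by $l$, and give each the weight $\omega_l$ of its block. For a set $\mathcal I$ of labels, define $p_{\mathcal I}$ as follows. Differentiate $p$ once in each entry of $\mathcal I$, set the blocks that meet $\mathcal I$ to zero, and leave the other blocks at their random values. Applying \eqref{eq:shift} block by block,
\begin{equation}\label{eq:expand}
p\big((D_j+\im\omega_j^2I)_j\big)=\sum_{\mathcal I}p_{\mathcal I}\prod_{l\in\mathcal I}\im\omega_l^2 .
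\end{equation}

\emph{Iteration.} Let $B_{\mathcal I}$ consist of the columns of $[B_0,\ldots,B_{n-1}]$ labeled by $\mathcal I$. Let $H_{\mathcal I}$ be $H$ with the blocks that meet $\mathcal I$ set to zero. Then
\[
p_{\mathcal I}=(-1)^{|\mathcal I|}\det\begin{pmatrix}H_{\mathcal I}&B_{\mathcal I}\\ B_{\mathcal I}^\top&0\end{pmatrix}.
\]
This is again the determinant of a real symmetric matrix. So \eqref{eq:oneblock} applies to $p_{\mathcal I}$ as a function of any block $D_j$ that does not meet $\mathcal I$. For every nonempty set $\mathcal J$ of labels in that block, integration over $D_j$ alone gives
\[
\E_{D_j}[|p_{\mathcal I}|^{-1/4}]\leq C|p_{\mathcal I\cup\mathcal J}|^{-1/4}.
\]
Start from $p_\emptyset=\det H$ and integrate in turn over the blocks that meet a given set $\mathcal I$. Since $p_{\mathcal I}$ does not depend on these blocks, we obtain $\E[|p_{\mathcal I}/p_\emptyset|^{1/4}]\leq C^{|\mathcal I|}$.

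By \eqref{eq:ratio}, \eqref{eq:expand} and subadditivity of $y\mapsto y^{1/4}$, the expectation in the lemma is at most
\[
\sum_{\mathcal I}\prod_{l\in\mathcal I}C\sqrt{\omega_l}=\prod_{j\in\Z_N}\big(1+C\sqrt{\omega_j}\big),
\]
which gives the stated bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{haykin} S.~Haykin, \emph{Adaptive Filter Theory}, 4th ed. Prentice Hall, 2002.

\bibitem{ozeki} K.~Ozeki and T.~Umeda, ``An adaptive filtering algorithm using an orthogonal projection to an affine subspace and its properties,'' \emph{Electron. Commun. Japan}, vol.~67, 1984.

\bibitem{jns} S.~Jalali, C.~Nuzman, and Y.~Sun, ``On convergence and optimality of maximum-likelihood APA,'' arXiv:2209.01594.

\bibitem{mourtada} J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Ann. Statist.}, vol.~50, 2022.

\bibitem{ingwei} C.-K. Ing and C.-Z. Wei, ``On same-realization prediction in an infinite-order autoregressive process,'' \emph{J. Multivariate Anal.}, vol.~85, 2003.

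\bibitem{dmr} B.~Djehiche, O.~Mazhar, and C.~R. Rojas, ``Finite impulse response models: A non-asymptotic analysis of the least squares estimator,'' \emph{Bernoulli}, vol.~27, 2021; arXiv:1911.12794.

\bibitem{oymak} S.~Oymak and N.~Ozay, ``Non-asymptotic identification of LTI systems from a single trajectory,'' in \emph{Proc. American Control Conf.}, 2019.

\bibitem{ok} A.~Onatski and V.~Kargin, ``The smallest singular value of large random rectangular Toeplitz and circulant matrices,'' arXiv:2412.17091.

\bibitem{senvirag} A.~Sen and B.~Vir\'ag, ``Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix,'' \emph{Electron. Commun. Probab.}, vol.~16, 2011.

\bibitem{am} M.~Aizenman and S.~Molchanov, ``Localization at large disorder and at extreme energies: An elementary derivation,'' \emph{Commun. Math. Phys.}, vol.~157, 1993.

\bibitem{sst} A.~Sankar, D.~A. Spielman, and S.-H. Teng, ``Smoothed analysis of the condition numbers and growth factors of matrices,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~28, 2006.

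\bibitem{fv} B.~Farrell and R.~Vershynin, ``Smoothed analysis of symmetric random matrices with continuous distributions,'' \emph{Proc. Amer. Math. Soc.}, vol.~144, 2016.

\bibitem{haff} L.~R. Haff, ``An identity for the Wishart distribution with applications,'' \emph{J. Multivariate Anal.}, vol.~9, 1979.

\bibitem{glover} J.~R. Glover, ``Adaptive noise canceling applied to sinusoidal interferences,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~25, 1977.

\bibitem{morgan} D.~R. Morgan, ``Slow asymptotic convergence of LMS acoustic echo cancelers,'' \emph{IEEE Trans. Speech Audio Process.}, vol.~3, 1995.

\bibitem{sunye} R.~Sun and Y.~Ye, ``Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version,'' \emph{Math. Program.}, vol.~185, 2021.

\bibitem{ssv} V.~Sharan, A.~Sidford, and G.~Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' in \emph{Proc. STOC}, 2019.

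\bibitem{openai} OpenAI, ``Memory and precision in noiseless Gaussian regression,'' preprint, github.com/openai/math, 2026.

\bibitem{ks} T.~Kailath and A.~H. Sayed, ``Displacement structure: Theory and applications,'' \emph{SIAM Rev.}, vol.~37, 1995.

\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press, 1997.

\bibitem{cw} A.~Carbery and J.~Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$,'' \emph{Math. Res. Lett.}, vol.~8, 2001.

\end{thebibliography}

\end{document}
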